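# A Sharp Global Analysis of (Reshuffled) Incremental EM for Mixture Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Neal and Hinton reported in 1998 that their incremental EM algorithm needs about half as many passes over the data as batch EM. To our knowledge, no guarantee for this algorithm has shown a gain, and no global rate is known for its original cyclic order. We determine the gain for maximum-likelihood estimation of mixture weights. With $d$ components, accuracy $\varepsilon$, and many observations per active component:

i) the cyclic order is $\varepsilon$-optimal after $(\frac12+o(1))\frac{\log d}{\varepsilon}$ passes, whereas batch EM can need $(1-o(1))\frac{\log d}{\varepsilon}$;

ii) the sharp constant is $1$ for sampling with replacement, and $\frac1{e-1}$ for random reshuffling when $\log\frac1\varepsilon=o(\log d)$;

iii) no order, even an adaptive one, has a constant below $\frac12$.

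The likelihoods may be arbitrary nonnegative numbers. The proof adapts an idea from natural policy gradient methods: the errors in a Kullback–Leibler (KL) potential argument can be paid for by a separate analysis of stationary convergence.

## 1 Introduction

The EM algorithm [6] recomputes the posterior of every latent variable before it updates the parameter. Incremental EM [16] stores these posteriors, refreshes one block of them at a time, and updates the parameter after each refresh. It has no stepsize and is a standard way to run EM on large data sets [17, 18]. In emission tomography it is known as COSEM [9].

The case for the method has been empirical. In the mixture experiment of Neal and Hinton, it was about twice as fast as batch EM. Later theory proves convergence without a rate for the cyclic order [8]. It also gives a rate to stationary points when blocks are sampled with replacement [10], but that rate shows no gain over batch EM. This leaves a basic question open: *is incremental EM provably faster than batch EM, by how much, and in which order should it visit the data?*

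We answer this question for mixture weights, the classical setting in which EM converges globally. It includes nonparametric maximum likelihood on a grid, Poisson inverse problems and log-optimal portfolios [4, 19, 20]. Batch EM needs at most $\varepsilon^{-1}\log d$ passes here, because each step lowers the KL divergence from an optimum by at least the current suboptimality [20]. That argument fails for the cyclic order. The stored posteriors have different ages, and each observation is evaluated at a different parameter.

Our starting point is the analysis of natural policy gradient by Liu, Zhang, Başar and Yin [13], which builds on [1]. They allow error terms in the KL inequality, and then bound those terms by the descent argument that proves stationary convergence. EM for mixture weights is a natural gradient step in the complete-data Fisher metric, and incremental EM is a stale version of that step, so the same plan is available. Two further ingredients are needed. The potential must weight each stored posterior by its future influence. The errors must also be controlled without the smoothness and Fisher bounds of [13], which fail near the boundary of the simplex.

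**Contributions.**

1. We prove an $O(\log d/K)$ global rate after $K$ passes of cyclic incremental EM, with absolute constants, and we identify its leading constant.
2. We extend the analysis to random reshuffling.
3. We prove matching lower bounds, including one for all adaptive orders. With $m$ balanced blocks, the best worst-case speedup over batch EM is $2m/(m+1)$, and the cyclic order attains it.

Table 1 summarizes the results. Section 5 adds a local statement for general latent-variable models.

**Related Work.**

**Global Convergence of Batch EM.** Convergence for mixture weights goes back to [4, 5, 19]. The rate $\log d/K$ is due to Zhao [20]; see also [2]. Zhao's result is the closest to ours, and our one-step inequality is a blockwise form of his.

**Incremental EM.** The free energy and its monotonicity come from [16]. The number of blocks is studied numerically in [17, 18]. The rates in [10, 14] use independent sampling and smoothness constants, which are not uniformly bounded in our setting. Related Bregman methods with deterministic orders are studied in [12]. Variance-reduced EM methods [3, 7, 10] change the update and have local or stationary guarantees.

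**The Role of the Order.** For smooth, strongly convex sums, Mokhtari, Gürbüzbalaban and Ribeiro [15] show that a cyclic aggregated method can beat gradient descent. Their proof uses a contraction, which is absent here. The numbers $e-1$ and $2$ are the classical mean lengths of the first run and of late runs in a random sequence [11, §5.1.3], and they enter our proof through such runs.

| Previous results | Guarantee |
|---|---|
| Batch EM [20] | $\varepsilon$-optimal in $\varepsilon^{-1}\log d$ passes |
| Incremental EM, cyclic [8] | convergence, no rate |
| Incremental EM, sampled [10] | $\varepsilon$-stationary in $O(\varepsilon^{-1})$ passes, under smoothness |

| This paper | Batch | Sampled | Reshuffled | Cyclic | Best order |
|---|---|---|---|---|---|
| $m$ balanced blocks | $1$ | $1$ | $\frac1{(1+1/m)^m-1}$ | $\frac{m+1}{2m}$ | $\frac{m+1}{2m}$ |
| $m\to\infty$ | $1$ | $1$ | $\frac1{e-1}$ | $\frac12$ | $\frac12$ |

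*Table 1. The lower table gives the leading coefficient of $\varepsilon^{-1}\log d$ in the worst-case number of passes. See Corollary 4.8 for the asymptotic regime.*

## 2 Preliminaries

### 2.1 Mixture Weights

Let $a_{ij}\ge0$ be the likelihood of observation $i\in[n]$ under component $j\in[d]$, where $d\ge2$. We assume that $(a_{ij})$ has no zero row and no zero column. The observations have masses $p_i>0$ with $\sum_ip_i=1$. The goal is to minimize
$$
L(w)=\sum_ip_i\ell_i(w),\qquad \ell_i(w)=-\log\langle a_i,w\rangle,\tag{2.1}
$$
over probability vectors $w\in\mathbb R^d$. The posterior of observation $i$ is $P_i(w)_j=a_{ij}w_j/\langle a_i,w\rangle$.

Fix a minimizer $w^\star$, with value $L^\star$ and support $S$. Write
$$
q_i^\star=P_i(w^\star),\qquad u_i(v)=\frac{\langle a_i,v\rangle}{\langle a_i,w^\star\rangle},\qquad g_j=\sum_i\frac{p_ia_{ij}}{\langle a_i,w^\star\rangle}.
$$
The optimality conditions say that $g_j\le1$, with equality on $S$. Consequently,
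$$
\sum_ip_iq_i^\star=w^\star,\qquad \sum_ip_iu_i(v)\le1\quad\text{for every probability vector }v.\tag{2.2}
$$

### 2.2 The Free Energy

A *table* $q$ consists of probability vectors $q_1,\dots,q_n$ with $q_{ij}>0$ exactly when $a_{ij}>0$. Its weight vector $w(q)=\sum_ip_iq_i$ is strictly positive. For a positive probability vector $v$, define
$$
F_i(q_i,v)=\sum_jq_{ij}\log\frac{q_{ij}}{a_{ij}v_j},\qquad F(q,v)=\sum_ip_iF_i(q_i,v).
$$
Terms with a zero coefficient are omitted throughout. Direct substitution gives
$$
\begin{aligned}
F_i(q_i,v)&=\ell_i(v)+\mathrm{KL}(q_i\|P_i(v)),\\
F(q,v)&=F(q,w(q))+\mathrm{KL}(w(q)\|v).
\end{aligned}\tag{2.3}
$$
In particular, $\Delta(q):=F(q,w(q))-L^\star\ge L(w(q))-L^\star\ge0$.

## 3 Incremental EM Methods

Partition the observations into blocks $B_1,\dots,B_m$, and let $b(i)$ be the block of observation $i$.

> **Algorithm 1: Incremental EM [16]**
>
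> 1. Set $q_i\leftarrow P_i(\mathbf 1/d)$ for all $i$, and $w\leftarrow w(q)$.
> 2. Repeatedly choose a block $b$ and *refresh* it: set $q_i\leftarrow P_i(w)$ for all $i\in B_b$, and then set $w\leftarrow w(q)$.

A *pass* consists of $m$ refreshes. We write $q^k,w^k,\Delta_k$ for the values of $q,w,\Delta(q)$ after $k$ passes. Batch EM is the case $m=1$. Since $w$ can be maintained as a running sum, refreshing every block once costs $O(nd)$ operations for any $m$.

We consider three orders:

- **Cyclic:** every pass visits $1,\dots,m$.
- **Reshuffled:** every pass uses a new uniformly random permutation.
- **Sampled:** every refresh uses a new uniformly random block.

The partition enters our bounds through one number. For $j\in S$, let $c_{bj}$ be the share of component $j$ that lies in block $b$, and set
$$
c_{bj}=\frac1{w_j^\star}\sum_{i\in B_b}p_iq_{ij}^\star,\qquad \chi=\sum_{j\in S}w_j^\star\sum_bc_{bj}^2\in\Big[\frac1m,1\Big].\tag{3.1}
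$$
We call the blocks *balanced* if $\chi=1/m$, that is, if every $c_{bj}$ equals $1/m$.

A small $\chi$ does not require the blocks to resemble one another. If $p_i=1/n$ and each observation forms its own block, then $c_{bj}\le1/(nw_j^\star)$. Hence
$$
\chi\le|S|/n\tag{3.2}
$$
for all data, in any arrangement.

## 4 Theoretical Results

No further assumption on the data is made in this section. We write $\Lambda=\log(1+\varepsilon^{-1}\log d)$.

### 4.1 A General Framework for Global Convergence

Suppose that each pass is a permutation of the blocks. Let $v^{k,i}$ be the weight vector at which observation $i$ is refreshed in the pass from $q^k$ to $q^{k+1}$. Thus $q_i^{k+1}=P_i(v^{k,i})$.

**Proposition 4.1.** *Let the permutations $\sigma^0,\sigma^1,\dots$ be independent and identically distributed. There are a constant $\kappa\le1$ and functions $\omega_i(\sigma)\in[0,4]$ with $\mathbb E\,\omega_i(\sigma^0)=1$ such that*
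$$
R_k:=\sum_ip_i\,\omega_i(\sigma^k)\big(\ell_i(v^{k,i})-\ell_i(w^\star)\big)
$$
*satisfies, for every $K$,*
$$
\sum_{k=0}^{K-1}\mathbb E R_k\le\kappa\log d+1.\tag{4.1}
$$
*Moreover:*

1. *For the cyclic order, $\omega_i=1$ and $\kappa=\frac{1+\chi}2$.*
2. *For the reshuffled order, $\kappa\le\frac1{e-1}+\frac54\chi$. If the blocks are balanced, then $\kappa=\frac1{(1+1/m)^m-1}$.*

The proof is in Appendix C. For the cyclic order, the potential is
$$
\Psi(q)=\sum_ip_i\sum_{j\in S}\big(c_{1j}+\dots+c_{b(i)j}\big)\,q_{ij}^\star\log\frac{q_{ij}^\star}{q_{ij}}.
$$
At the end of a pass, block $1$ is about to be overwritten and receives little weight. Block $m$ will stay in the table for a whole pass and receives weight one. The average weight is $(1+\chi)/2$, which is the source of the factor two.

Inequality (4.1) does not yet bound the suboptimality, since $R_k$ evaluates each loss at its own point. The discrepancy depends on how far the table moves during the pass. As in [13], the stationary analysis controls this movement (Appendix B). For the cyclic order, the first-order part of the discrepancy telescopes, and the rest is paid for by the decrease of the free energy.

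### 4.2 Global Convergence Results

**Theorem 4.2.** *For the cyclic order, $L(w^K)-L^\star\le(20\log d+4)/K$ for every $K\ge1$. Moreover, for any $\varepsilon>0$ and $\theta\in(0,1]$, we have $L(w^K)-L^\star\le\varepsilon$ whenever*
$$
K\ge\frac{1+\theta}{\varepsilon}\Big(\frac{1+\chi}2\log d+2\Big)+\frac{19\Lambda}\theta.
$$

**Remark 4.3.** The parameter $\theta$ belongs to the analysis only. With one observation per block and $p_i=1/n$, (3.2) gives the leading constant $\frac12(1+|S|/n)$.

**Theorem 4.4.** *Take the reshuffled order, or any other order covered by Proposition 4.1, with its constant $\kappa$. For $\varepsilon,\theta\in(0,1]$, we have $\mathbb E L(w^K)-L^\star\le\varepsilon$ whenever*
$$
K\ge\frac{1+\theta}\varepsilon\Big(\kappa\log d+1+\frac{64\Lambda}\theta\Big).
$$

**Theorem 4.5.** *For the sampled order, $\mathbb E L(w^K)-L^\star\le(\log d)/K$ for every $K\ge1$.*

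**Remark 4.6.** Theorem 4.5 is a direct extension of the batch argument in [20], and we include it for comparison. Under sampling, all stored posteriors have the same expected remaining lifetime, so no weighting is needed.

### 4.3 Lower Bounds

Let $\kappa^\circ$ denote the following constant:

- $\frac{m+1}{2m}$ for the cyclic order, and also for an arbitrary rule of choosing blocks, possibly adaptive and randomized;
- $\frac1{(1+1/m)^m-1}$ for the reshuffled order;
- $1$ for the sampled order and for batch EM.

**Theorem 4.7.** *Let $m\ge1$, $d\ge2$, $\varepsilon\in(0,\frac14]$ and $\theta\in(0,1]$. There is a problem with $m$ balanced blocks and $|S|=1$ on which, in each of these cases, $\mathbb E L(w^K)-L^\star\le\varepsilon$ implies*
$$
K+1\ge\frac{\kappa^\circ\log(\theta d/8)}{(1+\theta)(1+16\varepsilon)\,\varepsilon}.
$$

Letting $\theta\to0$ slowly in the upper and lower bounds yields Table 1.

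**Corollary 4.8.** *Let $d\to\infty$ and $\varepsilon\to0$. For the reshuffled order, assume also that $\log(1/\varepsilon)=o(\log d)$. Then, for batch EM and each of the three orders, the least number of passes that guarantees expected suboptimality $\varepsilon$ on all problems with balanced blocks is*
$$
(1+o(1))\,\kappa^\circ\,\frac{\log d}\varepsilon,
$$
*uniformly in $m$. No rule of choosing blocks has a smaller leading constant than the cyclic order.*

**Remark 4.9.** Sampling with replacement, the order analyzed in [10], loses the entire worst-case gain. Rules that favor blocks whose posteriors are still changing may help on particular data, but they cannot improve the worst-case constant.

## 5 Models with Unknown Components

The experiment in [16] also fits the components, so its likelihood is not concave. An elementary calculation shows that the same constant then appears locally.

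For an exponential-family model, incremental EM stores one sufficient statistic $s_b$ per block. A refresh sets $s_b\leftarrow\Phi_b(s_1+\dots+s_m)$, where $\Phi_b$ is the M-step followed by the E-step on block $b$. Batch EM iterates $\sum_b\Phi_b$. Its local rate is the largest eigenvalue $\rho$ of its Jacobian $J$ [6].

**Proposition 5.1.** *Let the maps $\Phi_b$ be continuously differentiable near $s^\star=\sum_b\Phi_b(s^\star)$, with $D\Phi_b(s^\star)=J/m$ for all $b$. Suppose that the eigenvalues of $J$ are real and nonnegative, and that the largest is $\rho\in(0,1)$. Then the Jacobian of one cyclic pass at the fixed point has spectral radius $e^{-\gamma}$, where*
$$
\frac{m+1}{2m}\gamma\le\log\frac1\rho\le\frac{m+1}{2m}\gamma+\frac{\gamma^2}8.
$$
*In particular, $\gamma/\log(1/\rho)\to2m/(m+1)$ as $\rho\to1$.*

Equal Jacobians model large blocks drawn from one distribution. By continuity of the spectral radius, the conclusion holds approximately when the Jacobians are close enough. Unlike the results of Section 4, this statement needs both homogeneous blocks and a good initial point.

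## 6 Concluding Remarks

For mixture weights, the worst-case speedup of incremental EM over batch EM tends to $2$ with a fixed order, $e-1$ with reshuffling, and $1$ with sampling. No order does better than $2$. These are statements about worst cases and about Algorithm 1. They do not give a speedup on every instance, and the lower bounds do not apply to methods that change the update.

Two questions remain. We do not know whether the term $\Lambda/\varepsilon$ in Theorem 4.4 is necessary. We also have no upper bound when an adversary changes the permutation between passes.

---

# Supplementary Materials

## A Helper Lemmas

### A.1 A Scalar Inequality

Let $\phi(x)=x-1-\log x\ge0$ for $x>0$.

**Lemma A.1.** *For $u,t>0$,*
$$
\phi(ut)-\phi(u)=u(t-1)-\log t=(u-1)(t-1)+\phi(t).\tag{A.1}
$$
*If $\theta\in(0,1]$ and $|t-1|\le\theta/2$, then*
$$
\phi(ut)-\phi(u)\le\theta\phi(u)+\frac2\theta(t-1)^2.
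$$

*Proof.* Identity (A.1) follows by expanding. Put $s=(t-1)/\theta$, so that $|s|\le\frac12$. Applying (A.1) to $\phi(u(1-s))\ge0$ gives $(u-1)s\le\phi(u)+\phi(1-s)$. Since $\phi(1+x)\le x^2$ for $|x|\le\frac12$, we obtain
$$
(u-1)(t-1)\le\theta\phi(u)+(t-1)^2/\theta,\qquad \phi(t)\le(t-1)^2/\theta.
$$
Adding these bounds proves the claim. ∎

### A.2 Weights for a Random Order

Let $c$ be a positive probability vector on a set of $l$ blocks. Let $\sigma=(\sigma_1,\dots,\sigma_l)$ be a random ordering of these blocks. Write $T_b$ for the identity matrix with row $b$ replaced by $c^\top$, and put $T_\sigma=T_{\sigma_l}\cdots T_{\sigma_1}$.

These matrices are stochastic, so there is a probability row vector $\nu$ with $\nu\,\mathbb E T_\sigma=\nu$. If both $c$ and $\sigma$ are uniform, symmetry allows us to take $\nu$ uniform, and we do so. Define
$$
h_{\sigma_r}=\nu T_{\sigma_l}\cdots T_{\sigma_{r+1}}e_{\sigma_r},\qquad H=\sum_bh_b,\qquad \kappa(c)=\frac1{\mathbb E H},
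$$
where $e_b$ is a coordinate vector.

**Lemma A.2.** *We have $\kappa(c)\le1$, and for every block $b$,*
$$
\kappa(c)\,\mathbb E h_b=c_b,\qquad \kappa(c)\,\nu_b\le c_b,\qquad 0\le\kappa(c)\,h_b\le4c_b.\tag{A.2}
$$
*If $\sigma$ is deterministic, then $\kappa(c)=\frac12(1+\|c\|_2^2)$. If $\sigma$ is uniform, then $\kappa(c)\le\frac1{e-1}+\frac54\|c\|_2^2$. If both $\sigma$ and $c$ are uniform, then $1/\kappa(c)=(1+1/l)^l-1$.*

*Proof.* Multiplying a row vector on the right by $T_b$ removes its mass at $b$ and redistributes that mass according to $c$. Therefore
$$
h_b=\nu_b+c_b\sum_{b'\text{ after }b\text{ in }\sigma}h_{b'},\qquad \nu T_\sigma=\nu+\sum_bh_b(c-e_b)^\top.\tag{A.3}
$$
The first identity gives $h_b\ge\nu_b$, so $H\ge1$ and $\kappa(c)\le1$. Taking expectations in the second gives $\mathbb E h_b=c_b\,\mathbb E H$. This proves the first two parts of (A.2).

Next we interpret $H$. Draw $b_1\sim\nu$ and $b_2,b_3,\ldots\sim c$, independently of each other and of $\sigma$. Place a token at $b_1$ and scan $\sigma$ backward. Whenever the scan reaches the token, move the token to the next block in the sequence $b_2,b_3,\dots$.

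Given $\sigma$, the number $h_b$ is the probability of a move when $b$ is scanned. So $H$ is the expected number of moves:
$$
H=\sum_{r\ge1}\mathbb P\big(b_1,\dots,b_r\text{ have strictly decreasing positions in }\sigma\ \big|\ \sigma\big).\tag{A.4}
$$
Since $b_2,\dots,b_r$ are exchangeable, the $r$th term is at most $1/(r-1)!$. Thus $H\le e$, and (A.3) gives $\kappa(c)h_b\le(1+e)c_b\le4c_b$.

*Deterministic order.* Label the blocks so that $\sigma=(1,\dots,l)$. Then $h_b=c_b/\kappa(c)$, and (A.3) gives $\kappa(c)\nu_b=c_b(c_1+\dots+c_b)$. Summing over $b$ yields $\kappa(c)=\frac12(1+\|c\|_2^2)$.

*Uniform order.* Averaging (A.4) over $\sigma$ gives
$$
\mathbb E H=\sum_{r\ge1}\frac{\mathbb P(b_1,\dots,b_r\text{ are distinct})}{r!}\le e-1.
$$
For uniform $c$, the sum equals $\sum_{r\ge1}\binom lr l^{-r}=(1+1/l)^l-1$.

For general $c$, (A.2) now gives $\nu_b\le(e-1)c_b$. By a union bound, the probability of a repetition among $b_1,\dots,b_r$ is at most $\big[(e-1)(r-1)+\binom{r-1}2\big]\|c\|_2^2$. Since
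$$
\sum_{r\ge1}\frac{r-1}{r!}=1,\qquad \sum_{r\ge1}\binom{r-1}2\frac1{r!}=\frac{e-2}2,
$$
we obtain $1/\kappa(c)\ge e-1-2.1\|c\|_2^2$. Multiplying by $\kappa(c)/(e-1)$ and using $\kappa(c)\le1$ finishes the proof. ∎

## B Stationary Convergence

By (2.3), a refresh of block $b$ at weights $v$ lowers $\Delta(q)$ by at least
$$
\sum_{i\in B_b}p_i\,\mathrm{KL}(q_i\|P_i(v)).\tag{B.1}
$$
Hence $\Delta(q)$ never increases, whatever the order. Also, (2.3) and $\langle a_i,\mathbf 1/d\rangle\ge\langle a_i,w^\star\rangle/d$ give
$$
\Delta_0\le L(\mathbf 1/d)-L^\star\le\log d.\tag{B.2}
$$

Now consider a pass from $q^k$ to $q^{k+1}$ that refreshes every block once. Define
$$
\delta_k=\sum_ip_i\,\mathrm{KL}(q_i^k\|q_i^{k+1}),\qquad M_j^\pm=\sum_ip_i\,(q_{ij}^{k+1}-q_{ij}^k)_\pm,\qquad M_j=M_j^++M_j^-,
$$
where $(x)_\pm=\max\{\pm x,0\}$.

**Lemma B.1.** *For such a pass,*
$$
\delta_k\le\Delta_k-\Delta_{k+1},\qquad \sum_jM_j^+\le\sqrt{\delta_k/2},\qquad \sum_j\frac{M_j^2}{w_j^k+w_j^{k+1}}\le2\delta_k.\tag{B.3}
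$$
*Every weight vector $v$ that occurs during the pass satisfies $v\le w^k+w^{k+1}$. Moreover, both $v_j-w_j^k$ and $w_j^{k+1}-v_j$ lie in $[-M_j^-,M_j^+]$.*

*Proof.* Summing (B.1) over the pass gives the first inequality. The second follows from Pinsker's inequality for each row and Jensen's inequality over $i$. For the third, Cauchy–Schwarz gives
$$
\frac{M_j^2}{w_j^k+w_j^{k+1}}\le\sum_ip_i\frac{(q_{ij}^{k+1}-q_{ij}^k)^2}{q_{ij}^{k+1}+q_{ij}^k}\le2\sum_ip_i\Big(\sqrt{q_{ij}^{k+1}}-\sqrt{q_{ij}^k}\Big)^2.
$$
Sum over $j$ and use $\sum_j(\sqrt{x_j}-\sqrt{y_j})^2\le\mathrm{KL}(x\|y)$ for probability vectors $x,y$. The claims about $v$ hold because, during the pass, row $i$ of the table equals either $q_i^k$ or $q_i^{k+1}$. ∎

## C Proof of Proposition 4.1

Fix $j\in S$, and consider only the blocks with $c_{bj}>0$. For each of them, define
$$
x_{bj}(q)=\frac1{w_j^\star c_{bj}}\sum_{i\in B_b}p_iq_{ij}^\star\log\frac{q_{ij}^\star}{q_{ij}}.
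$$
Refreshing any other block leaves the vector $x_j=(x_{bj})_b$ unchanged. By the log-sum inequality and (2.2),
$$
\log\frac{w_j^\star}{w(q)_j}\le\sum_bc_{bj}\,x_{bj}(q).\tag{C.1}
$$

**One refresh.** Whenever $q_{ij}^\star>0$, we have
$$
\frac{q_{ij}^\star}{P_i(v)_j}=\frac{w_j^\star}{v_j}\,u_i(v),\qquad -\log u_i(v)=\ell_i(v)-\ell_i(w^\star).\tag{C.2}
$$
So a refresh of block $b$ at $v=w(q)$ replaces $x_{bj}$ by $\log(w_j^\star/v_j)-y_{bj}$, where
$$
y_{bj}=\frac1{w_j^\star c_{bj}}\sum_{i\in B_b}p_iq_{ij}^\star\big(\ell_i(v)-\ell_i(w^\star)\big).
$$
Apply the construction of Appendix A.2 to $c=(c_{bj})_b$ and to the order that $\sigma^k$ induces on these blocks. Denote the resulting quantities by $\nu_j$, $h_{bj}$ and $\kappa_j$. By (C.1), the refresh satisfies the entrywise inequality
$$
x_j^{\rm new}\le T_bx_j-y_{bj}e_b.
$$

**One pass.** The matrices $T_b$ are nonnegative, so we may chain these inequalities along the pass. Multiplying the result by $\nu_j$ gives
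$$
\nu_jx_j(q^{k+1})\le\nu_jT_{\sigma^k}x_j(q^k)-\sum_bh_{bj}y_{bj}.\tag{C.3}
$$
Since $\sigma^k$ is independent of $q^k$, the first term on the right has the same expectation as $\nu_jx_j(q^k)$. Define
$$
\kappa=\sum_{j\in S}w_j^\star\kappa_j,\qquad \Psi(q)=\sum_{j\in S}w_j^\star\kappa_j\,\nu_jx_j(q),\qquad \omega_i=\sum_{j:\,q_{ij}^\star>0}q_{ij}^\star\frac{\kappa_jh_{b(i)j}}{c_{b(i)j}}.
$$
Multiplying (C.3) by $w_j^\star\kappa_j$, summing over $j$ and taking expectations gives
$$
\mathbb E R_k\le\mathbb E\Psi(q^k)-\mathbb E\Psi(q^{k+1}).\tag{C.4}
$$
Lemma A.2 and (3.1) give all the stated properties of $\omega_i$ and $\kappa$.

**The range of the potential.** We can write
$$
\Psi(q)=\sum_{i,j}p_i\beta_{ij}\,q_{ij}^\star\log\frac{q_{ij}^\star}{q_{ij}},\qquad \beta_{ij}=\frac{\kappa_j(\nu_j)_{b(i)}}{c_{b(i)j}}\in[0,1],
$$
where $\sum_{i,j}p_i\beta_{ij}q_{ij}^\star=\kappa$. The inequality $x\log(x/y)\ge-y/e$ shows that $\Psi\ge-1/e$.

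By (C.2) and $\log u\le u/e$, we have $\log(q_{ij}^\star/q_{ij}^0)\le\log d+u_i(\mathbf 1/d)/e$. Together with (2.2), this gives $\Psi(q^0)\le\kappa\log d+1/e$. Summing (C.4) over $k$ proves (4.1). ∎

## D Proof of Theorem 4.2

Fix a pass, and abbreviate $v^i=v^{k,i}$, $u_i=u_i(v^i)$, $q=q^{k+1}$ and $w=w^{k+1}$. Define
$$
r_k=\sum_ip_i\phi(u_i)+\Big(1-\sum_ip_iu_i(w)\Big).
$$
Both terms are nonnegative, the second by (2.2).

**Bounding $\sum_kr_k$.** For any table $\tilde q$, put
$$
z^b(\tilde q)=\sum_{i:\,b(i)\ge b}p_i\tilde q_i,\qquad Z(\tilde q)=\sum_ip_i\,u_i\big(z^{b(i)}(\tilde q)\big).
$$
Since $0\le z^b(\tilde q)\le w(\tilde q)$, (2.2) gives $0\le Z\le1$.

In the cyclic order, $w-v^i=z^{b(i)}(q^{k+1})-z^{b(i)}(q^k)$. Also, $R_k=\sum_ip_i(\phi(u_i)+1-u_i)$. The functions $u_i(\cdot)$ are linear, so
$$
r_k=R_k+Z(q^k)-Z(q^{k+1}).
$$
Proposition 4.1 therefore gives
$$
\sum_{k<K}r_k\le A:=\frac{1+\chi}2\log d+2.\tag{D.1}
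$$

**Bounding $\Delta_{k+1}-r_k$.** Let $t_{ij}=w_j/v_j^i$. Since $q_i=P_i(v^i)$,
$$
F_i(q_i,w)-\ell_i(w^\star)=-\sum_jq_{ij}\log(u_it_{ij}),\qquad \sum_jq_{ij}u_it_{ij}=u_i(w).
$$
It follows that $\Delta_{k+1}=\sum_{i,j}p_iq_{ij}\phi(u_it_{ij})+1-\sum_ip_iu_i(w)$. Hence
$$
\Delta_{k+1}-r_k=\sum_jE_j,\qquad E_j=\sum_ip_iq_{ij}\big[\phi(u_it_{ij})-\phi(u_i)\big].
$$
Write $Q_j=M_j^2/(w_j^k+w_j)$. We will use $\sum_ip_iq_{ij}=w_j$ and $w_j^k\le w_j+M_j$ in both of the following cases.

*Case 1: $M_j\le\theta w_j/4$.* Lemma B.1 gives $v_j^i\ge3w_j/4$ and $|t_{ij}-1|\le4M_j/(3w_j)\le\theta/3$. Also, $w_j^k+w_j\le9w_j/4$. By Lemma A.1,
$$
E_j\le\theta\sum_ip_iq_{ij}\phi(u_i)+\frac{32}{9\theta}\frac{M_j^2}{w_j}\le\theta\sum_ip_iq_{ij}\phi(u_i)+\frac8\theta Q_j.
$$

*Case 2: $M_j>\theta w_j/4$.* Here $w_j^k+w_j\le9M_j/\theta$. By (A.1), Lemma B.1 and $g_j\le1$,
$$
\begin{aligned}
E_j&=\sum_i\frac{p_ia_{ij}}{\langle a_i,w^\star\rangle}(w_j-v_j^i)+\sum_ip_iq_{ij}\log\frac{v_j^i}{w_j}\\
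&\le g_jM_j^++M_j^-\le M_j\le\frac9\theta Q_j.
\end{aligned}
$$

Summing over $j$ and applying (B.3), we obtain
$$
\Delta_{k+1}\le(1+\theta)r_k+\frac{18}\theta(\Delta_k-\Delta_{k+1}).\tag{D.2}
$$

**Combining the two bounds.** Take $\theta=1$ and sum (D.2). Monotonicity, (B.2) and (D.1) give
$$
K\Delta_K\le2A+18\log d\le20\log d+4.
$$
This is the first claim.

For the second claim, suppose that $\Delta_K>\varepsilon$. Put $N=18/\theta$ and $\lambda_k=\log(\Delta_k/\Delta_{k+1})\ge0$. Then $\sum_{k<K}\lambda_k<\Lambda$. We claim that, for every $k<K$,
$$
(1+\theta)r_k\ge\varepsilon\big(1-(N+1)\lambda_k\big).\tag{D.3}
$$
If $\lambda_k>1/(N+1)$, this holds because $r_k\ge0$. Otherwise, $e^{\lambda_k}-1\le\lambda_k/(1-\lambda_k)\le\lambda_k(N+1)/N$. Then (D.2) gives $(1+\theta)r_k\ge\Delta_{k+1}(1-(N+1)\lambda_k)$, which implies (D.3).

Summing (D.3) yields $K<(1+\theta)A/\varepsilon+19\Lambda/\theta$, contrary to the choice of $K$. Hence $L(w^K)-L^\star\le\Delta_K\le\varepsilon$. ∎

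## E Proof of Theorem 4.4

Let $D_k=\mathbb E\Delta_k$, which is nonincreasing. We first prove two lower bounds on $\mathbb E R_k$.

**A bound for slow passes.** By (2.3), Lemma B.1 and $\log(1+x)\le x$,
$$
\begin{aligned}
\ell_i(v^{k,i})&=F_i(q_i^k,w^k)-\sum_jq_{ij}^k\log\frac{v_j^{k,i}}{w_j^k}-\mathrm{KL}(q_i^k\|q_i^{k+1})\\
&\ge F_i(q_i^k,w^k)-\sum_jq_{ij}^k\frac{M_j^+}{w_j^k}-\mathrm{KL}(q_i^k\|q_i^{k+1}).
\end{aligned}
$$
Subtract $\ell_i(w^\star)$, multiply by $p_i\omega_i(\sigma^k)$ and sum over $i$. The difference $F_i(q_i^k,w^k)-\ell_i(w^\star)$ is independent of $\sigma^k$, so its total expected contribution is $D_k$. The other two terms subtract at most $4\sum_jM_j^++4\delta_k$. By (B.3) and Jensen's inequality,
$$
\mathbb E R_k\ge D_k-3\sqrt{D_k-D_{k+1}}-4(D_k-D_{k+1}).\tag{E.1}
$$

**A bound for all passes.** Use $-\log u\ge-u/e$, the bound $v^{k,i}\le w^k+w^{k+1}$, and (2.2). They give
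$$
R_k\ge-8/e\ge-3.\tag{E.2}
$$

**Combining the two bounds.** Suppose that $D_K>\varepsilon$, and put $\lambda_k=\log(D_k/D_{k+1})$. Then $D_k-D_{k+1}\le\lambda_kD_k$ and $\sum_{k<K}\lambda_k<\Lambda$.

If $\lambda_k\le\theta/16$, we use $3\sqrt{\lambda_kD_k}\le\theta D_k/4+9\lambda_k/\theta$ in (E.1). This gives
$$
\mathbb E R_k\ge(1-\theta/2)D_k-9\lambda_k/\theta.
$$
If $\lambda_k>\theta/16$, then (E.2) and $\varepsilon\le1$ give $\mathbb E R_k\ge\varepsilon-64\lambda_k/\theta$. Since $1-\theta/2\ge1/(1+\theta)$, both cases imply
$$
\mathbb E R_k\ge\frac\varepsilon{1+\theta}-\frac{64\lambda_k}\theta.
$$
Summing and applying (4.1) gives $K\varepsilon/(1+\theta)<\kappa\log d+1+64\Lambda/\theta$, contrary to the choice of $K$. ∎

## F Proof of Theorem 4.5

Let $G(q)=\sum_ip_i\,\mathrm{KL}(q_i^\star\|q_i)$. By (C.2) and (2.2),
$$
\sum_ip_i\,\mathrm{KL}(q_i^\star\|P_i(v))=\mathrm{KL}(w^\star\|v)-\big(L(v)-L^\star\big).\tag{F.1}
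$$
Let $q'$ be obtained from $q$ by one sampled refresh, and write $w=w(q)$. Joint convexity of KL gives $\mathrm{KL}(w^\star\|w)\le G(q)$. Each row is refreshed with probability $1/m$. Hence (F.1) and (B.1) give, respectively,
$$
\begin{aligned}
\mathbb E[G(q')\mid q]&\le G(q)-\frac{L(w)-L^\star}m,\\
\mathbb E[\Delta(q')\mid q]&\le\Delta(q)-\frac{F(q,w)-L(w)}m.
\end{aligned}
$$
Thus the nonnegative quantity $G+\Delta$ decreases in expectation by at least $\Delta(q)/m$ per refresh. By (F.1) and (B.2), its initial value is at most $\mathrm{KL}(w^\star\|\mathbf 1/d)\le\log d$. Summing over $mK$ refreshes and using the monotonicity of $\Delta$ gives $K\,\mathbb E\Delta_K\le\log d$. ∎

## G Proof of Theorem 4.7

Let $\eta=(1+\theta)\varepsilon\le\frac12$ and $\alpha=e^\eta<2$. Take $a_i=(\alpha,1,\dots,1)$ for every $i$, and let each block have mass $1/m$. Then $w^\star=e_1$ and the blocks are balanced. Since $\alpha-1\le\eta+\eta^2\le2\eta$,
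$$
L(w)-L^\star=\eta-\log\big(1+(\alpha-1)w_1\big)\ge\eta(1-2w_1).
$$
So expected suboptimality at most $\varepsilon$ requires $\mathbb E w_1^K\ge\theta/4$.

Rows in the same block remain equal. Their first entries start below $2/d$, and a refresh sets them to at most $\alpha w_1$.

We compare the algorithm with a linear process $\zeta\in\mathbb R^m$, whose mean entry we denote by $\bar\zeta$. It starts at $\mathbf 1$ and sets $\zeta_b\leftarrow\alpha\bar\zeta$ whenever the algorithm refreshes block $b$. By induction, $q_{i1}\le2\zeta_{b(i)}/d$ at all times. Hence, after $K$ passes, we must have $\mathbb E\bar\zeta\ge\theta d/8$. Since $\eta\le2\varepsilon$, it suffices to show that
$$
\mathbb E\bar\zeta\le\exp\big((K+1)(1+8\eta)\eta/\kappa^\circ\big).\tag{G.1}
$$

**Arbitrary rules.** Let $\kappa^\circ=\frac{m+1}{2m}$ and $\gamma=(1+2\eta)\eta/\kappa^\circ\le4\eta$. Hoeffding's lemma states that $\mathbb E e^{sX}\le e^{s\mathbb EX+s^2/8}$ for every real $s$ and every random variable $X\in[0,1]$. It gives
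$$
\frac\alpha m\sum_{r=1}^me^{-\gamma r/m}\le\exp\big(\eta-\gamma\kappa^\circ+\gamma^2/8\big)\le1.\tag{G.2}
$$
Give the initial entries of $\zeta$ the time stamps $0,-1,\dots,1-m$. Give the entry written at the $t$th refresh the stamp $t$. We claim that an entry with stamp $s$ is at most $e^{\gamma(1+s/m)}$.

The claim holds initially. Just before the $t$th refresh, the $m$ stamps are distinct integers below $t$. So the new entry is at most
$$
\frac\alpha m\sum_{r=1}^me^{\gamma(1+(t-r)/m)}\le e^{\gamma(1+t/m)},
$$
by (G.2). This proves the claim. It follows that $\bar\zeta\le e^{\gamma(K+1)}$ after $K$ passes, for every sequence of blocks, and (G.1) holds. Batch EM on this problem evolves as in the case $m=1$.

**The reshuffled order.** The expected value of $\bar\zeta$ after one pass is a linear function of the vector at the start of the pass. This function is invariant under permutations of the coordinates, so it equals $\mu\bar\zeta$ for a constant $\mu$.

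To compute $\mu$, start from $\mathbf 1$. Each refresh in the pass then maps $\bar\zeta$ to $\bar\zeta+(\alpha\bar\zeta-1)/m$, so
$$
\mu=1+(1-1/\alpha)\big((1+\alpha/m)^m-1\big).
$$
Put $C=(1+1/m)^m\ge2$. We have $1-1/\alpha\le\eta$ and
$$
(1+\alpha/m)^m\le Ce^{\alpha-1}\le C(1+4\eta).
$$
Since $C\le2(C-1)$, it follows that $\mu\le1+\eta(1+8\eta)(C-1)$. After $K$ passes, $\mathbb E\bar\zeta=\mu^K$, which gives (G.1).

**The sampled order.** Each refresh multiplies $\mathbb E\bar\zeta$ by $1+(\alpha-1)/m$. A pass therefore multiplies it by at most $e^{\eta+\eta^2}$, which gives (G.1). ∎

## H Proof of Proposition 5.1

Let $\xi_{1-m},\dots,\xi_0$ be the initial perturbations of $s_1,\dots,s_m$, and let $\xi_t$ be the perturbation written at the $t$th refresh. The linearized algorithm is
$$
\xi_t=\frac Jm\sum_{r=1}^m\xi_{t-r}.
$$
The Jacobian of a pass is thus the $m$th power of the block companion matrix of this recursion. A number $x\ne0$ is an eigenvalue of the companion matrix exactly when
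$$
\frac\mu m\sum_{r=1}^mx^{-r}=1\quad\text{for some eigenvalue }\mu\text{ of }J.
$$
For $\mu=\rho$, this equation has a unique positive root $x_0=e^{-\gamma/m}$, and $\gamma>0$ because $\rho<1$. If $|x|>x_0$, the left side has modulus less than one for every $\mu\in[0,\rho]$. So the pass has spectral radius $x_0^m=e^{-\gamma}$, where
$$
\frac1\rho=\frac1m\sum_{r=1}^me^{\gamma r/m}.
$$
Jensen's inequality gives the lower bound on $\log(1/\rho)$, and Hoeffding's lemma gives the upper bound. ∎
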